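# Mechanism Design for Connecting Regions with One Extra Pathway

Claude

*Autonomous unpublished manuscript*

## Abstract

When an obstacle cuts a line into two regions, a planner can reconnect them by pathways chosen from the locations that agents report. Chan, Lin, Qin and Wang studied strategyproof mechanisms for one pathway and left the case of several pathways open. We give deterministic, anonymous and strategyproof mechanisms that compete with the best $m$ pathways for the maximum cost, for every $m$, by building more than $m$.

With $m+1$ pathways, we obtain the approximation ratio $80\max\{1,\gamma/m\}$, where $\gamma$ is the length of the longer region divided by that of the shorter one. With $2m$ pathways, we obtain the ratio $9$ for every obstacle. Neither bound depends on the number of agents or on the speed of the pathways. Without extra pathways, no such mechanism has a ratio independent of the obstacle when $m\ge4$ and travel along a pathway is free.

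For classical facility location on the real line, our method opens $2m$ facilities and achieves at most $4$ times the optimal maximum cost of $m\ge2$ facilities. For two convex regions, $O(m)$ pathways give a $(1+\delta)$-approximation when $\delta$, the dimension and the speed are fixed.

## 1 Introduction

A flood or a closed bridge can separate the two parts of a transport corridor for a long time. If the affected people live in several communities, a single replacement route will be far from most of them. The planner then needs several routes, such as shuttle lines, and must ask people where they are before placing them.

Chan, Lin, Qin and Wang [5] modeled the choice of a single pathway as a mechanism design problem without money. Their open directions include more than one pathway and convex regions.

The first direction meets a known barrier. Choosing the endpoints of $m$ pathways resembles locating $m$ facilities. Fotakis and Tzamos [7] proved that no deterministic anonymous strategyproof mechanism has a bounded approximation ratio for three or more facilities on the line. Randomization avoids this barrier [8], but a lottery is often unacceptable for public infrastructure. We therefore ask how many additional pathways a deterministic planner needs in order to compete with a planner who knows all locations.

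### 1.1 Our Contribution

We use the regions, pathways and costs of [5], and let each agent take their best pathway. Travel along a pathway costs $k\in[0,1)$ per unit of length. The table summarizes our bounds for deterministic anonymous strategyproof mechanisms. The benchmark is always the optimal maximum cost with $m$ pathways.

| Regions | Pathways built | Approximation ratio | Result |
|---|---|---|---|
| Intervals | $m+1$ | $80\max\{1,\gamma/m\}$ | Theorem 3 |
| Intervals | $2m$ | $9$, and $4$ when $k=0$ | Theorem 2 |
| Intervals, $k=0$ | $m\ge4$ | unbounded over obstacle positions | Theorem 4 |
| Convex sets in $\mathbb R^d$ | $O_{k,d,\delta}(m)$ | $1+\delta$ | Theorem 5 |

Theorem 3 is the main result. For every obstacle, one extra pathway gives an absolute constant ratio as soon as $m\ge\gamma$.

If $k$ is bounded away from $0$, even a fixed pathway has a constant ratio, because much of the cost is unavoidable. Our main construction therefore also approximates the avoidable part of the cost, for every $k$ (Theorem 1). In classical facility location, it gives a $4$-approximation with $2m$ facilities (Corollary 1). We know of no earlier deterministic anonymous guarantee of this kind.

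The construction offers a dyadic menu of endpoints and withdraws an endpoint when there is enough demand away from it. A small group of agents may still be divided between two endpoints, which can double the number of pathways. To prevent this, we use a feature of the pathway model. Moving the far endpoint adds the same cost to all users on the near side, so it acts as a toll. Small tolls move the boundaries between pathways away from such groups.

We do not settle whether exactly $m$ pathways allow a constant ratio for regions of similar length.

**Organization.** Section 2 presents the model, and Section 3 constructs a class of strategyproof mechanisms. Section 4 proves the upper and lower bounds for the maximum cost. Section 5 treats convex regions.

### 1.2 Related Works

**Bridge-building.** Optimal bridges between convex polygons were introduced in [3]. Strategic versions include a shortcut to a fixed facility [6], a pathway around an obstacle [5], and a bridge between regions with prelocated facilities or optional preferences [9, 16]. Each of these models builds one connection.

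**Multiple facilities.** Procaccia and Tennenholtz [15] gave deterministic $2$-approximations for the maximum cost of one and two facilities on the line. For any number of facilities, the randomized Equal Cost mechanism also has ratio $2$ [8]. Our lower bound is a reduction from the deterministic impossibility theorem of [7].

**Augmentation and tolls.** Trading additional resources for information goes back at least to Bulow and Klemperer [2]. It was applied to truthful facility assignment in [4]. Ma et al. [14] study entrance fees that are given as part of the input. Gomes et al. [10] move a single facility off the agents' line to improve its strategyproof approximation, which is close in spirit to our use of the far endpoint.

**Techniques.** Describing a mechanism by the options left to each agent is standard [1, 13]. So are the packing bound for $m$-center [11] and the approximation of $m$-center instances by grids [12]. Our contribution is a choice of local scales and tolls that no agent can exploit.

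## 2 Model

An obstacle $[o,o+L]$ divides $[0,1]$ into the regions $[0,o)$ and $(o+L,1]$. Their lengths are $\alpha=o$ and $\beta=1-o-L$, and $\gamma=\max\{\alpha/\beta,\beta/\alpha\}$. There are $n$ agents, with at least one in each region.

A *pathway* is a pair $(a,b)$ with $a\in[0,o)$ and $b\in(o+L,1]$. Its cost for an agent at $x$ is

$$
\begin{cases}
|x-a|+k(b-a)+1-b & \text{if } x<o,\\
|x-b|+k(b-a)+a & \text{if } x>o+L.
\end{cases}
$$

The cost of a set of pathways for an agent is the smallest cost of one of its members.

A deterministic mechanism maps the reported locations to a set of pathways. It is *strategyproof* if no agent can lower their cost by reporting another location in their region. It is *anonymous* if permuting the reports does not change the outcome. Fix $m\ge1$, and let $\mathrm{OPT}$ be the smallest maximum cost attainable with $m$ pathways. A mechanism has *ratio* $R$ if its maximum cost is always at most $R\cdot\mathrm{OPT}$.

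**Coordinates.** Put

$$
\rho=\frac{1+k}{1-k},\qquad \lambda=\frac{1-k}{2},\qquad \kappa=\max\{1,\gamma/m\}.
$$

Then $\lambda\le\frac12$ and $\rho\lambda=1-\lambda$.

Represent a left location $x$ by $s=x$ and a right location by $s=x-1$, so that all agents lie in $(-\beta,\alpha)$. Represent a pathway by $(u,v)=(a,1-b)\in[0,\alpha)\times[0,\beta)$. The cost of an agent at $s$ is then $k(1-|s|)+(1-k)e$, where the *excess* $e$ is

$$
e=\begin{cases}
\max\{\rho(s-u),\,u-s\}+v & \text{if } s\ge0,\\
\max\{\rho(|s|-v),\,v-|s|\}+u & \text{if } s\le0.
\end{cases}\tag{1}
$$

The two formulas agree at $s=0$. The *ideal pathway* of $s$ is $(s,0)$ or $(0,|s|)$, according to the sign of $s$. It has excess zero at $s$.

Let $X$ be the set of reported locations in these coordinates. Let $\sigma(X)$ be the largest $t$ such that $X$ has $m+1$ distinct points at pairwise distance at least $t$. Put $\sigma(X)=0$ if $|X|\le m$.

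**Lemma 1.** *Under any $m$ pathways, both the maximum excess and the maximum cost are at least $\sigma(X)/2$.*

*Proof.* Both quantities are at least $|s-u|+v$ for $s\ge0$, and at least $\big||s|-v\big|+u$ for $s\le0$. For two agents $s>s'$ on the same pathway, these bounds sum to at least $s-s'$. Within one region, this is the triangle inequality. Across regions, it follows from $(s-u+v)+(|s'|-v+u)=s-s'$. Among any $m+1$ agents, two use the same pathway. ∎

**Lemma 2.** *For $k>0$, always building $(a,b)=(0,1)$ is strategyproof and has ratio $2+2/k$.*

*Proof.* Every cost is at most $1+k$. Since both regions contain an agent, some agent has $|s|\le\frac12$. Hence $\mathrm{OPT}\ge k/2$. ∎

Call a finite set *$t$-crowded* if it has $m$ points at pairwise distance at least $t$. On the line, a left-to-right greedy scan partitions a set that is not $t$-crowded into at most $m-1$ *clusters*. These have diameter less than $t$ and disjoint convex hulls.

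## 3 A Class of Strategyproof Mechanisms

We first prescribe the excess at every location, and then find pathways that deliver it.

**Lemma 3.** *Suppose that functions $\varphi_X$, indexed by finite sets $X$, and a mechanism satisfy:*

- **(P1)** $\varphi_X\le\varphi_{X'}$ *whenever* $X\subseteq X'$;
- **(P2)** $\varphi_{X\cup\{s\}}(s)=\varphi_X(s)$;
- **(P3)** *on reports $X$, the excess of the outcome is at least $\varphi_X$ everywhere, with equality on $X$.*

*Then the mechanism is strategyproof.*

*Proof.* Let $Y$ be the set of the other agents' reports. An agent at $s$ who reports $s'$ has excess at least
$$\varphi_{Y\cup\{s'\}}(s)\ge\varphi_Y(s)=\varphi_{Y\cup\{s\}}(s).$$
The last term is the truthful excess. ∎

### 3.1 Cells and Tents

Fix parameters $0<\theta\le\lambda$ and $0\le\varepsilon\le\lambda/(4\kappa)$. We describe all objects on the positive side. Those on the negative side are mirror images, with $\beta$ in place of $\alpha$.

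**Cells.** Let $w=(\alpha+\beta)/m$. Divide $(0,\alpha)$ into $\lceil\alpha/w\rceil$ equal open intervals, called *top cells*. A *cell* is a top cell or an open half of a cell. A cell whose upper end is $\alpha$ is *terminal*.

The two sides together have at most $m+1$ top cells. Every cell has length at most $w$, and every nonterminal top cell has length more than $w/2$.

**Tents.** For $0\le l<r\le\infty$, the *tent* with *feet* $l$ and $r$ is

$$
T_{l,r}(s)=\max\{0,\min\{\rho(s-l),\,r-s\}\}.
$$

For finite $r$, its *peak* is at $l+\lambda(r-l)$. A nonterminal cell $I=(l,r)$ has the tent $T_I=T_{l,r}$, whose peak we denote by $\pi(I)$. A terminal cell has the tent $T_I=T_{l,\infty}$, which has no peak, and we set $\pi(I)=\alpha$ by convention.

**Blocked cells.** Let $J=(l,r)$ have halves $I_1=(l,\mu)$ and $I_2=(\mu,r)$. Its two *windows* are

$$
W_1(J)=(l,\pi(I_2)),\qquad W_2(J)=(\pi(I_1),r).
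$$

They cover $J$, and $I_j\subseteq W_j(J)$. Moreover,

$$
T_J=T_{I_1}\ \text{ on } J\setminus W_2(J),\qquad T_J=T_{I_2}\ \text{ on } J\setminus W_1(J).\tag{2}
$$

The cell $J$ is *blocked* if both $X\setminus W_1(J)$ and $X\setminus W_2(J)$ are $\theta|J|$-crowded. Otherwise it is *free*. The condition on $W_j(J)$ alone implies that $I_j$ is blocked. In particular, both halves of a blocked cell are blocked.

**Stretches.** Each nonterminal cell $I$ has one *movable end*. For a top cell it is the upper end, and otherwise it is the midpoint of the parent cell. The *fixed side* of $I$ is the part of $I$ between its other end and $\pi(I)$, including $\pi(I)$.

For $0<\eta\le\varepsilon|I|$, the *stretch* $I^\eta$ is the open interval obtained by extending $I$ by $\eta$ at its movable end. Its tent has its feet at the ends of $I^\eta$ and agrees with $T_I$ on the fixed side. The peak moves toward the movable end by $\lambda\eta$ or $(1-\lambda)\eta$, and hence by at least $\lambda\eta$ and at most $\eta$.

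The stretch is *active* if the fixed side of $I$ contains a report and $X\setminus I^\eta$ is $\theta|I|$-crowded. In that case $I$ is blocked.

Let $\varphi_X$ be the pointwise supremum of zero, the tents of all blocked cells, and the tents of all active stretches.

**Lemma 4.** *The functions $\varphi_X$ satisfy (P1) and (P2). Moreover, $\varphi_X(s)\le\rho\,\sigma(X)/\theta$ for every $s\in X$.*

*Proof.* Adding reports preserves every condition above, which gives (P1).

For (P2), let $s\in J$, where $J$ is blocked for $X\cup\{s\}$. If $s$ lies in both windows, then $J$ is blocked for $X$. If $s$ lies only in $W_j(J)$, then the condition on that window holds for $X$. Hence $I_j$ is blocked for $X$, and $T_{I_j}(s)=T_J(s)$ by (2).

Next let $s\in I^\eta$, where $I^\eta$ is active for $X\cup\{s\}$. Then $X\setminus I^\eta$ is $\theta|I|$-crowded. If $s$ is not on the fixed side, the stretch is active for $X$. Otherwise, its tent has the value $T_I(s)$ at $s$, and $I$ is blocked for $X$. This proves (P2).

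For the bound, consider one of the tents defining $\varphi_X$ that is positive at $s\in X$. Let $D$ be the distance from $s$ to its nearer foot, so that its value is at most $\rho D$. It suffices to show $\sigma(X)\ge\theta D$.

- Suppose that the tent belongs to a terminal cell $I$ or to a stretch of $I$. Then $D\le|I|$, and there are $m$ reports outside the tent at pairwise distance at least $\theta|I|$. Each is at distance at least $D$ from $s$.
- Suppose that it belongs to a nonterminal cell $J$ with midpoint $\mu$, so that $D\le|J|/2$. Take $W_1(J)$ if $s\le\mu$, and $W_2(J)$ otherwise. The distance from $s$ to the complement of this window is at least $\min\{D,\lambda|J|/2\}\ge\theta D$. The complement contains $m$ reports at pairwise distance at least $\theta|J|$.

In both cases, these $m$ reports and $s$ are at pairwise distance at least $\theta D$. ∎

### 3.2 From Tents to Pathways

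Suppose that $|X|>m$. A cell shorter than the smallest distance between two reports contains at most one report, and is therefore blocked. Thus only finitely many cells are free.

Call the maximal blocked cells *leaves*. They tile $(-\beta,\alpha)$ up to their ends. The ends other than $-\beta$ and $\alpha$ are the *nodes*.

Give each leaf the tent of its longest active stretch, or its own tent if it has no active stretch. A longest stretch exists because $X$ is finite and stretches are open. Every other blocked cell has a blocked parent that contains all its stretches. Hence $\varphi_X$ is the maximum of the tents of the leaves.

Write $\hat\pi(I)$ for the peak of the tent given to a nonterminal leaf $I$. Since $\varepsilon\le\lambda/4$,

$$
\hat\pi(I)\text{ lies in } I, \text{ at distance at least } \tfrac34\lambda|I| \text{ from both ends.}\tag{3}
$$

These peaks divide $(-\beta,\alpha)$ into intervals, called *basins*, each containing one node. We assign a peak to the adjacent basin on the side of $0$.

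**Lemma 5.** *For every basin there is a pathway whose excess equals $\varphi_X$ on the basin and is at least $\varphi_X$ everywhere. If $\varepsilon=0$, it is the ideal pathway of the node.*

*Proof.* For the node $0$, take $(u,v)=(0,0)$. Its excess $\rho|s|$ bounds every tent. On the basin it equals the tents of the two adjacent leaves, since $0$ is never a movable end.

Now consider a node $c>0$; the negative case is symmetric. Let $r^*$ be the largest upper foot among the tents of the leaves in $(0,c)$. Let $l^*$ be the smallest lower foot among those of the leaves in $(c,\alpha)$. A cell whose lower end $l$ is movable has length at most $l$. Therefore

$$
(1-\varepsilon)c\le l^*\le c\le r^*\le(1+\varepsilon)c,\qquad r^*-l^*\le2\varepsilon w.
$$

Also $r^*<\alpha$, because a stretch ends strictly inside an adjacent cell of the same length.

The function $V(s)=\max\{r^*-s,\ \rho(s-l^*)\}$ is nonnegative and bounds all leaf tents for $s\ge0$. The basin lies after the peaks of the leaves in $(0,c)$ and before the peaks of those in $(c,\alpha)$. Hence $\varphi_X=V$ on the basin. By (1), $V$ is the excess on $s\ge0$ of the pathway

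$$
u=l^*+\lambda(r^*-l^*),\qquad v=(1-\lambda)(r^*-l^*).
$$

This pathway is feasible. Indeed, $0\le u\le r^*<\alpha$. Since $w\le2\kappa\min\{\alpha,\beta\}$, we also have $v\le2\varepsilon w<\beta$.

It remains to check the other region. We have $\rho v\le2\rho\varepsilon c\le c/2\le u$. For $s<0$, the excess is therefore at least
$$\rho(|s|-v)+u\ge\rho|s|\ge\varphi_X(s).\qquad∎$$

**Mechanism 1 (TENTS$(\theta,\varepsilon)$).** If $|X|\le m$, build the ideal pathway of every report. Otherwise, build the pathway of Lemma 5 for every basin that contains a report.

**Theorem 1.** *Mechanism 1 is deterministic, anonymous and strategyproof. Its maximum excess is at most $2\rho/\theta$ times that of any $m$ pathways. For the maximum cost it has ratio $1+2(1+k)/\theta$, and ratio $2/\theta$ when $k=0$.*

*Proof.* The outcome depends only on $X$. Lemma 5 gives (P3) when $|X|>m$.

When $|X|\le m$, Lemma 4 gives $\varphi_X=0$ on $X$. For $c,s\ge0$, every tent satisfies
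$$T(s)\le T(c)+\max\{\rho(s-c),\,c-s\}.$$
The ideal pathway of a report $c\ge0$ thus has excess at least $\varphi_X$ on its own side. On the other side, its excess is at least $\rho|s|$. Negative reports are symmetric, so (P3) holds again. Lemmas 3 and 4 now give strategyproofness.

The excess bound follows from Lemmas 1 and 4. Finally, the cost at $s\in X$ is at most $k(1-|s|)+(1+k)\sigma(X)/\theta$. The first term is at most $\mathrm{OPT}$ and vanishes for $k=0$. For the second term, use $\sigma(X)\le2\,\mathrm{OPT}$. ∎

## 4 Maximum Cost

It remains to count the pathways. If $|X|\le m$, at most $m$ are built. The same holds if no cell is free, since the top cells determine at most $m$ nodes.

Assume from now on that $|X|>m$, and let $J$ be a shortest free cell. Its halves are leaves. Every nonterminal leaf $I$ either has a free parent or is a top cell longer than $w/2$. Therefore

$$
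|I|\ge|J|/2.\tag{4}
$$

Since $J$ is free, it has a window $W$ such that

$$
X\setminus W\text{ consists of at most } m-1 \text{ clusters of diameter less than } t=\theta|J|.\tag{5}
$$

### 4.1 Twice as Many Pathways

**Mechanism 2 (DOUBLE).** Run TENTS$(\lambda,0)$.

**Theorem 2.** *Mechanism 2 builds at most $2m$ pathways. It has ratio $1+4\rho$, and ratio $4$ when $k=0$. For every $k\in[0,1)$ and every obstacle, there is a deterministic anonymous strategyproof mechanism with at most $2m$ pathways and ratio $9$.*

*Proof.* There are no stretches, so $W$ contains at most one peak and meets at most two basins. By (4), every peak is at distance at least $\lambda|J|/2$ from the ends of its leaf. Distinct peaks are thus at least $\lambda|J|=t$ apart, and each cluster in (5) also meets at most two basins. This gives at most $2m$ pathways.

Theorem 1 gives the ratios of Mechanism 2. For the last statement, use Mechanism 2 if $k\le\frac13$, and Lemma 2 otherwise. ∎

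**Corollary 1.** *For every $m\ge2$, there is a deterministic anonymous strategyproof mechanism for facility location on $\mathbb R$ that opens at most $2m$ facilities. Its maximum cost is at most $4$ times the optimal maximum cost with $m$ facilities.*

*Proof.* For $k=0$, the ideal pathway of $c$ costs $|s-c|$ at every $s$. It is therefore an ordinary facility at $c$, and Mechanism 2 builds only ideal pathways.

To work on all of $\mathbb R$, take the cells to be all intervals $(j2^i,(j+1)2^i)$ with $i,j\in\mathbb Z$. None is terminal. Since $m\ge2$, all sufficiently long cells are free. When $|X|>m$, all sufficiently short cells are blocked. Leaves and a shortest free cell therefore exist, and the preceding proofs apply. ∎

### 4.2 One Extra Pathway

The factor two came from clusters that lie across a peak. With stretches, such a cluster must share one of its two basins with other reports.

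**Mechanism 3 (ONEEXTRA).** Run TENTS$(\theta,\varepsilon)$ with $\varepsilon=\lambda/(4\kappa)$ and $\theta=\lambda\varepsilon/2$.

**Theorem 3.** *Mechanism 3 builds at most $m+1$ pathways. It has ratio $1+64\kappa(1+k)/(1-k)^2$, and ratio $64\kappa$ when $k=0$. For every $k\in[0,1)$ and every obstacle, there is a deterministic anonymous strategyproof mechanism with at most $m+1$ pathways and ratio $80\max\{1,\gamma/m\}$.*

We first prove two lemmas about the clusters in (5). Put $\eta_0=\varepsilon|J|/2$, so that

$$
t=\lambda\eta_0<\eta_0\le\tfrac18\lambda|J|.\tag{6}
$$

By (3) and (4), every peak is at distance at least $\frac38\lambda|J|>\eta_0+t$ from every other leaf. In particular, a cluster meets at most two basins. Call it *split* if it meets two, and *whole* otherwise.

**Lemma 6.** *All but at most two of the basins that meet $W$ contain a whole cluster.*

*Proof.* By symmetry, let $J=(l,r)$ lie on the positive side, with midpoint $\mu$ and halves $I_1,I_2$. Suppose first that $W=(l,\pi(I_2))$. Besides the basins of $l$ and $\mu$, this window can meet only the basin of $r$. That happens only if $I_2$ is stretched, so that $\hat\pi(I_2)<\pi(I_2)$.

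In this case, the fixed side $[\pi(I_2),r)$ contains a report. This report is outside $W$ and belongs to a cluster. The cluster avoids $W$ and has diameter less than $t<|W|$, so it lies entirely above $W$. It is also too short to reach the peak of the next leaf. Hence it is whole and lies in the basin of $r$.

If $W=(\pi(I_1),r)$, apply the same argument to the fixed side $(l,\pi(I_1)]$ and the basin of $l$. ∎

**Lemma 7.** *Of the two basins met by a split cluster, at least one meets $W$ or contains a whole cluster.*

*Proof.* Let $C$ be split by the peak $\hat\pi(I)$. By (4), $\eta_0\le\varepsilon|I|$, so $I^{\eta_0}$ is a stretch.

Suppose that $I^{\eta_0}$ contains a report $y\notin C$. Then $y$ is more than $t$ away from every peak other than $\hat\pi(I)$, and it lies in one of the two basins. If $y\in W$, we are done. Otherwise, the convex hull of its cluster contains none of the other peaks. That hull does not contain $\hat\pi(I)$ either, because it is disjoint from the hull of $C$. The cluster of $y$ is therefore whole.

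It remains to rule out the case in which all reports in $I^{\eta_0}$ belong to $C$. By (4) and (6), every point of $C$ is within distance

$$
t+\varepsilon|I|\le(1+\lambda)\varepsilon|I|<\tfrac12\lambda|I|
$$

of $\pi(I)$. Hence $C\subseteq W_1(I)$, and

$$
X\setminus I^{\eta_0}=X\setminus W_1(I).
$$

This set is $\theta|I|$-crowded because $I$ is blocked.

The fixed side of $I$ contains a report. If $I$ has an active stretch, this holds by definition. Otherwise $\hat\pi(I)=\pi(I)$ lies in the hull of $C$, and $C$ supplies such a report.

Thus $I^{\eta_0}$ is active, and $\hat\pi(I)$ is at distance at least $\lambda\eta_0=t$ from the fixed side. But the report on the fixed side belongs to $C$, and every point of $C$ is at distance less than $t$ from $\hat\pi(I)$. This is a contradiction. ∎

*Proof of Theorem 3.* Suppose that there are $n_w$ whole clusters and $n_s$ split clusters. By Lemma 6, at most $2+n_w$ basins meet $W$ or contain a whole cluster. By Lemma 7, each split cluster adds at most one further basin. The number of pathways is therefore at most

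$$
2+n_w+n_s\le m+1.
$$

Substituting $\theta=(1-k)^2/(32\kappa)$ into Theorem 1 gives the ratios of Mechanism 3. For $k\le\frac1{16}$, the ratio is at most $80\kappa$. For larger $k$, Lemma 2 gives a ratio of at most $34$. ∎

### 4.3 A Lower Bound Without Extra Pathways

We now show that a guarantee independent of the obstacle, as in Theorem 2, requires extra pathways. We use the following result [7, Theorem 7.1]:

> For $K\ge3$ and $n\ge K+1$, every deterministic anonymous strategyproof mechanism for $K$ facilities and $n$ agents on $\mathbb R$ has an unbounded approximation ratio for the social cost.

**Theorem 4.** *Let $m\ge4$, $n=m+1$ and $k=L=0$. The best ratio of a deterministic anonymous strategyproof mechanism with $m$ pathways tends to infinity as $o\to1$.*

*Proof.* Otherwise there are $R<\infty$, a sequence $\beta_j\to0$, and mechanisms $f_j$ of ratio $R$ for $o=1-\beta_j$.

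Given $\xi\in\mathbb R^m$, place $m$ agents at $\frac12+\sqrt{\beta_j}\,\xi_i$ and one agent at $1$. The first $m$ agents are in the left region for all large $j$. Let $z(\xi)$ be the optimal maximum distance for $\xi$ with $m-1$ facilities. Reserving $(a,b)=(0,1)$ for the right agent gives $\mathrm{OPT}\le\sqrt{\beta_j}\,z(\xi)$.

Let $a_1\le\dots\le a_m$ be the left endpoints chosen by $f_j$. Fix a nonprincipal ultrafilter on the indices $j$. Let $g_i(\xi)\in[-\infty,\infty]$ be the limit of $(a_i-\frac12)/\sqrt{\beta_j}$ along it. The right agent pays at least $a_1$, so $a_1\le R\sqrt{\beta_j}\,z(\xi)$ and $g_1(\xi)=-\infty$.

Every pathway has $0\le1-b<\beta_j$. For each $y\in\mathbb R$, the cost at $\frac12+\sqrt{\beta_j}\,y$, divided by $\sqrt{\beta_j}$, therefore has the limit

$$
\min_{2\le i\le m}|y-g_i(\xi)|.
$$

Anonymity and the strategyproofness inequalities pass to this limit. Moreover, each $\xi_i$ is within distance $Rz(\xi)$ of one of $g_2(\xi),\dots,g_m(\xi)$. In particular, one of these values is finite.

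Replace each infinite value by the smallest finite one. We obtain a deterministic anonymous strategyproof mechanism for $m-1\ge3$ facilities and $m$ agents. Its social cost is at most $mRz(\xi)$, while the optimal social cost is at least $z(\xi)$. This contradicts [7]. ∎

## 5 Convex Regions

Let the regions be disjoint compact convex sets $A,B\subset\mathbb R^d$. For an agent at $x\in A$, the pathway $(a,b)\in A\times B$ costs

$$
\|x-a\|+k\|a-b\|+\max_{y\in B}\|b-y\|.
$$

Costs in $B$ are symmetric. The function
$$h(a)=\min_{b\in B}\Big(k\|a-b\|+\max_{y\in B}\|b-y\|\Big)$$
is $k$-Lipschitz. Fix a minimizer $b$ for each $a$, and call $(a,b)$ the *ideal pathway* of $a$. Write a cost at $x$ as $h(x)+(1-k)e$, and again call $e$ the excess. Every pathway from $a$ has excess at least $\|x-a\|$. The ideal pathway of $a$ has excess at most $\rho\|x-a\|$.

Fix $\delta\in(0,1]$ and put $M=4\rho/\delta$. In each region, fix nested sets $G_t\supseteq G_{2t}$ for $t\in2^{\mathbb Z}$, where $G_t$ is a maximal $t$-separated subset of the region. Let $X$ be the set of reports in that region. A point $c\in G_t$ is *offered at level $t$* if the reports farther than $(M+1)t$ from $c$ do not form an $Mt$-crowded set.

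**Mechanism 4 (NETS).** Treat the two regions separately. If $|X|\le m$, build the ideal pathway of every report. Otherwise, for each report, build its cheapest pathway among the ideal pathways of offered points, breaking ties by a fixed order.

If $|X|>m$, nothing is offered at sufficiently small levels, and all of $G_t$ is offered at sufficiently large levels. The offered set is thus finite and nonempty.

**Theorem 5.** *Mechanism 4 is deterministic, anonymous and strategyproof, and builds at most $2m(12\rho(M+1)+1)^d$ pathways. Its maximum excess is at most $\delta$ times that of any $m$ pathways. It has ratio $1+\delta$ for the maximum cost.*

*Proof.* Let $\varphi_X(x)$ be the infimum of the excess at $x$ over the ideal pathways of offered points. This function is $\rho$-Lipschitz and satisfies (P1).

For strategyproofness, let $c$ be offered at level $t$, and put $D=\|x-c\|$. If $D\le(M+1)t$, then $c$ remains offered after $x$ is added. Otherwise, choose a level $t'\in[2D/M,4D/M)$ and a point $c'\in G_{t'}$ within distance $t'$ of $x$. The ball of radius $(M+1)t'$ around $c'$ contains both $x$ and the ball of radius $(M+1)t$ around $c$. Since $t'\ge t$, the point $c'$ is offered for $X\cup\{x\}$. Its excess at $x$ is at most $\rho t'<D$, so it is strictly better than $c$. This proves (P2), and also shows that

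$$
\text{a point chosen for } x\in X \text{ and offered at level } t \text{ is within distance } (M+1)t \text{ of } x.\tag{7}
$$

For $x\in X$ and $Mt>\sigma(X)$, a point of $G_t$ within distance $t$ of $x$ is offered. Otherwise, $x$ and $m$ other reports would be $Mt$-separated. It follows that

$$
\varphi_X(x)\le2\rho\,\sigma(X)/M=\delta\,\sigma(X)/2.\tag{8}
$$

When $|X|\le m$, each report is thus a limit of offered points, and (P3) follows by continuity. When $|X|>m$, (P3) holds by construction. Lemma 3 applies to the pathways built for an agent's own region. Those built for the other region do not depend on the agent's report, so the mechanism is strategyproof.

For the approximation, any $m$ pathways have at most $m$ endpoints in a region. Their maximum excess is therefore at least $\sigma(X)/2$, and (8) gives the excess bound. Since $0\le h(x)\le\mathrm{OPT}$ for every agent, the ratio $1+\delta$ follows.

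For the count, assume that $|X|>m$, and let $t_0$ be the smallest level at which a point is offered. Then $X$ can be partitioned into at most $m$ groups of diameter at most $\Delta=2(M+1)t_0$. Fix a group, and let $\Phi$ be the largest value of $\varphi_X$ on it. The points chosen for this group lie in a ball of radius $\Phi+\Delta$.

- If $\Phi\le2\rho\Delta$, we use that these points are $t_0$-separated.
- Otherwise, $\varphi_X\ge\Phi/2$ on the group, so each chosen point is at distance at least $\Phi/(2\rho)$ from its report. By (7) and nestedness, the chosen points are $\Phi/(2\rho(M+1))$-separated.

In both cases, the radius is at most $6\rho(M+1)$ times the separation. Comparing volumes gives at most $(12\rho(M+1)+1)^d$ points per group. ∎

## 6 Conclusion

We studied deterministic anonymous strategyproof mechanisms that compete with the best $m$ pathways for the maximum cost. On the line, one extra pathway gives a constant ratio whenever $m\ge\gamma$, and $2m$ pathways give a constant ratio for every obstacle. A related construction handles convex regions with $O_{k,d,\delta}(m)$ pathways.

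It remains open whether exactly $m$ pathways allow a ratio independent of $m$ when the regions have similar lengths. It is also open whether the dependence on $\gamma/m$ is necessary with $m+1$ pathways. Further directions are group strategyproofness and constant ratios for the social cost, neither of which we establish.
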